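# Opening of the gap in distances between solutions to random linear Boolean equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering in random constraint satisfaction problems is usually established by exhibiting a gap in the set of distances between solutions. We ask whether this gap appears together with the clusters, and prove that in random $k$-XORSAT it does not. For every $k\ge3$ there is a range of densities in which the solutions form well separated clusters, while every integer up to the largest distance is a distance. For large $k$ we compute the cluster diameter and the minimal distance between clusters. Clusters appear when the mean degree of the variables is $\ln k+\ln\ln k+1+o(1)$, and the gap opens at $\ln k+\ln\ln k+1.0258\ldots+o(1)$.

## I. Introduction

In many random constraint satisfaction problems, the solutions split into distant clusters before the problem becomes unsatisfiable. The first proofs of this phenomenon [1, 2] show that some intermediate distances are realized by no pair of solutions. In the language of [1], the formula is not $x$-satisfiable for an interval of reduced distances $x$. Under the name of overlap gap property, the same criterion is now a standard obstruction to algorithms [3]. A gap implies clustering, but the converse need not hold, since a cluster may be wider than its distance to the next one.

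Random $k$-XORSAT is a good place to compare the two notions, because its clustering threshold $\alpha_d$ is known. It was identified in [4, 5]. Achlioptas and Molloy [6] and Ibrahimi, Kanoria, Kraning and Montanari [7] proved that above $\alpha_d$ the clusters are well connected and linearly separated, and Gao and Molloy [8] studied densities $\alpha_d+o(1)$. These works bound the separation from below, but do not compare it with the diameter. A gap is known at higher densities [10].

The closest earlier work is that of Mora and Mézard [9], who computed the diameter $x_1(\alpha)$ and the minimal inter-cluster distance $x_2(\alpha)$ by the non-rigorous cavity method. Their numerical curves for $k=3$ (Fig. 5 of [9]) cross near $\alpha=0.84$, whereas $\alpha_d\approx0.818$. The crossing is not discussed there. It suggests that the opening of the gap is a separate transition.

Here we prove that clustering precedes the gap for every $k\ge3$. For large $k$ we obtain $x_1$ and $x_2$ in closed form, which locates the transition.

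The main difficulty is to show that solutions *exist* at a given small distance. Near $\alpha_d$ we use linear algebra: a small part of the formula can absorb enough violated checks for leaf removal to eliminate the rest. At large $k$ we use a second moment computation. It is carried out after conditioning on the local structure of the formula, with weights that cancel the remaining local fluctuations.

Section II states the results, and section III introduces the decomposition used in both arguments. Section IV treats fixed $k$ near $\alpha_d$. Sections V and VI deal with the diameter and the inter-cluster distances at large $k$. Section VII concludes.

## II. Notations, definitions and results

A formula is a system $A\mathbf x=\mathbf y$ over $\mathbb F_2$, with $N$ variables and $M=\lfloor\alpha N\rfloor$ checks. Each check contains $k$ distinct variables chosen uniformly. If the formula is satisfiable, its set of distances is
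$$\mathcal D=\{|\mathbf x| : A\mathbf x=\mathbf 0\},$$
so we take $\mathbf y=\mathbf 0$. We write $\gamma=k\alpha$ for the mean degree of the variables.

"With high probability" (whp) refers to $N\to\infty$ at fixed $k$. To prove such a statement we may draw variables with replacement, since the probability of no repetition stays bounded away from zero. We use local convergence freely: the number of nodes with a given neighbourhood of bounded depth is whp within $o(N)$ of the value given by the Poisson Galton–Watson tree.

The threshold $\alpha_d$ is the smallest $\alpha$ for which
$$\lambda=\gamma(1-e^{-\lambda})^{k-1}\tag{1}$$
has a positive root. At $\alpha_d$ this root $\lambda_d$ is double and satisfies $e^{\lambda_d}-1=(k-1)\lambda_d$. Above $\alpha_d$ it splits into two.

For $\alpha>\alpha_d$, whp the solutions are partitioned into clusters that are connected by steps of size $O(\ln N)$ and lie at distance $\Omega(N)$ from each other [6, Theorems 2 and 3]. The cluster of $\mathbf 0$ is therefore the span of the solutions of weight $O(\ln N)$, and the others are its cosets. As in [9], $d_1$ is the diameter of a cluster and $d_2$ the minimal distance between clusters. If $d_1<d_2$, no distance lies strictly between them.

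**Theorem 1.** *Let $k\ge3$ and $\xi>0$. There is $\delta>0$ such that, for $\alpha_d<\alpha<\alpha_d+\delta$, whp:*

*(a) the solutions of weight at most $\xi N$ span all solutions;*

*(b) $\mathcal D=\{0,1,\dots,\max\mathcal D\}$.*

For large $k$ we fix $\kappa>1$ and set
$$k\gamma e^{-\gamma}=e^{-\kappa},\qquad n=\frac{N}{k\gamma},\tag{2}$$
so that $\gamma=\ln k+\ln\ln k+\kappa+o(1)$ and $M\sim\gamma^2n$. By (1), $\alpha_d$ corresponds to $\kappa=1+o(1)$. Define $s_1\in(0,1)$ and $s_2>0$ by
$$s_1-\ln s_1=\kappa,\qquad \frac{\sinh(s_2/2)}{s_2/2}=e^{\kappa-1}.\tag{3}$$

**Theorem 2.** *Fix $\kappa>1$ and $\eta>0$. With probability tending to one as $N\to\infty$ and then $k\to\infty$:*

*(a) $|d_1/n-s_1|\le\eta$ and $|d_2/n-s_2|\le\eta$;*

*(b) $\mathcal D$ contains every integer of $[0,(s_1-\eta)n]$ and of $[(s_2+\eta)n,(1-\eta)N]$.*

As $\kappa$ grows from $1$, $s_1$ decreases from $1$ and $s_2$ increases from $0$. They meet at the root $s_g\approx0.7896$ of $2\sinh(s/2)=e^{s-1}$, that is, at
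$$\kappa_g=s_g-\ln s_g\approx1.0258 .$$
For $\kappa>\kappa_g$ there is a gap. For $1<\kappa<\kappa_g$ there is none below $(1-\eta)N$. When $k$ is even, $\mathcal D$ is symmetric about $N/2$, so in this range $\mathcal D=\{0,\dots,N\}$.

## III. Cavity fields and blocks

On the edges of the Tanner graph, consider the equations
$$h_{i\to a}=1+\sum_{b\in i-a}u_{b\to i},\qquad u_{a\to i}=\min_{j\in a-i}h_{j\to a},\tag{4}$$
with values in $\{1,2,\dots,\infty\}$. They are the minimal-weight equations of [9] for the cluster of $\mathbf 0$, and also the recursion for minimal rearrangements of Montanari and Semerjian [11].

Fix an integer $R$ and merge all values above $R$ into one. Because of the term $1$, induction on $R$ shows that these truncated equations have a unique solution, in which each message depends on a bounded neighbourhood. Hence (4) also has a unique solution.

If $u_{a\to i}<\infty$, let $j$ achieve the minimum and define recursively $\mathbf r_{a\to i}=\mathbf e_j+\sum_{b\in j-a}\mathbf r_{b\to j}$. Then $A\mathbf r_{a\to i}=\mathbf e_a$ and $|\mathbf r_{a\to i}|\le u_{a\to i}$.

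Call a check *heavy* if all its incoming fields exceed $R$, and *light* otherwise. A light check can be flipped alone by changing at most $R$ nearby variables. A variable $i$ has *order* $j\ge2$ if it belongs to exactly $j$ heavy checks and its *cost*
$$w_i=1+\sum_{a\in i\text{ light}}u_{a\to i}$$
is at most $R$. The vector $\tilde{\mathbf e}_i=\mathbf e_i+\sum_{a\in i\text{ light}}\mathbf r_{a\to i}$ then has weight at most $w_i$, and it flips exactly the heavy checks of $i$. Variables of order $2$ are called *links*. They join the heavy checks into connected components called *blocks*.

On the tree, put $F(t)=\mathbb P(h\le t)$ and $\ell(t)=\gamma(1-F(t))^{k-1}$. The messages $u$ received by a variable form a Poisson process, with $\ell(t)$ points above $t$ on average. Consequently, each edge leaving a heavy check leads independently to a variable of order $j$ and cost $w$ with probability
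$$\frac{\mathbb P(h=w)}{1-F(R)}\;\frac{\ell(R)^{j-1}}{(j-1)!},\tag{5}$$
and the process starts afresh at the $j-1$ new heavy checks.

Every edge of a heavy check carries two messages above $R$. By uniqueness, exchanging the check ends of two such edges changes no truncated message. We call this the *switching property*.

## IV. A clustered phase without a gap

In this section, constants $C$ depend only on $k$.

**Size of rearrangements.** We need a bound on the tail of $h$. The ratio of Gamma functions below appears in the non-rigorous analysis of [11].

**Lemma 1.** *At $\alpha=\alpha_d$ one has $0<e^{-\lambda_d}-F(t)\le Ct^{-3/8}$.*

*Proof.* By induction $\ell(t)\ge\lambda_d$. The limit of $\ell(t)$ solves (1), so it equals $\lambda_d$ and $\mathbb P(h<\infty)=e^{-\lambda_d}$. Every finite value of $h$ has positive probability, which gives the first inequality.

Put $\nu(t)=\ell(t)-\lambda_d$ and $p(t)=\mathbb P(h>t\mid h<\infty)$. The definition of $\ell$ gives $\nu=\lambda_d[(1+\frac{p}{(k-1)\lambda_d})^{k-1}-1]$, hence
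$$p=\nu-\tfrac12\Lambda\nu^2+O(\nu^3),\qquad\Lambda=\frac{k-2}{(k-1)\lambda_d}.\tag{6}$$
Here $\Lambda<1/2$, because $e^{2(k-2)/(k-1)}<2k-3$. Also $p(t)=\mathbb P(S>t-1)$, where $S$ is compound Poisson with Lévy tail $\nu$.

Let $b=3/8$ and suppose that $(t+1)^b\nu(t)$ is unbounded. At a large integer $t$ where it sets a record, $1/t=o(\nu(t))$ and $\nu(r)\le\nu(t)((t+1)/r)^b$ for $0<r\le t$. The event $S>t-1$ is increasing in the jumps, and is unchanged if they are truncated at $t$. So $p(t)$ is at most the corresponding probability for the stable law with this larger Lévy tail. The series for stable laws [16, §XVII.6] gives
$$p(t)\le\nu(t)-\frac12\,\frac{\Gamma(1-b)^2}{\Gamma(1-2b)}\,\nu(t)^2+o(\nu(t)^2).$$
The ratio equals $0.567\ldots>\Lambda$, contradicting (6). ∎

We choose $K$ large, then $R$ large, then $\delta$ small. Put $\epsilon=R^{-3/8}$, and let $p_j$ be the sum of (5) over $w\le R$.

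At $\alpha_d$, the expression $(k-1)p_2=(k-1)\gamma F(1-F)^{k-2}$ equals $1$ when $F=e^{-\lambda_d}$. It is increasing in $F$ there, since $\Lambda<1$. Lemma 1 and continuity in $\alpha$ therefore give
$$0<1-(k-1)p_2\le C\epsilon,\qquad|\ell(R)-\lambda_d|\le C\epsilon,\qquad\mathbb E[h\mid h\le R]\le CR^{5/8}.\tag{7}$$
We may also assume that both positive roots of (1) exceed $\lambda_d-\epsilon$.

**The system of large blocks.** Call a block *large* if it has at least $m=(K\epsilon)^{-2}$ checks. A *junction* is a variable of order $3$ whose three heavy checks lie in large blocks.

The number $Z$ of checks of a block on one side of an edge is the total progeny of a branching process with offspring $\mathrm{Bin}(k-1,p_2)$. Thus
$$\mathbb P(Z=z)=\tfrac1z\,\mathbb P\big(\mathrm{Bin}((k-1)z,p_2)=z-1\big)=\big(1+O(\epsilon+\tfrac1z)\big)\,a_0z^{-3/2}e^{-\vartheta z},$$
with $a_0^2=\frac{k-1}{2\pi(k-2)}$ and $0<\vartheta\le C\epsilon^2$.

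A block of size $z$ has $(k-2)z+2$ outer edges. Each leads independently to an order-$3$ variable with two further large blocks, with probability $\mathbb P(Z\ge m)^2p_3/(1-p_2)$.

Let $R\to\infty$ and then $K\to\infty$. In this limit $\mathbb P(Z\ge m)\sim2a_0m^{-1/2}$ and $p_3/(1-p_2)\to\lambda_d/(2(k-2))$. A large block has size $tm$, with $t$ of density $\frac32t^{-5/2}$ on $[1,\infty)$. Its number of junctions is Poisson with mean $rt$, where
$$r=2\lambda_da_0^2=\frac1{\pi\Lambda}.$$
The mean number of junctions converges as well.

Let $G$ be the generating function of the number of junctions of a large block, and put
$$\varphi(q)=1-\frac{G'(1-q^2)}{G'(1)},\qquad\Psi(q)=G(1-q^2)-1+G'(1)\big(q^2-\tfrac23q^3\big).$$
Then $\Psi'(q)=2G'(1)\,q\,(\varphi(q)-q)$. In the above limit,
$$\frac{\varphi(q)}q=\int_q^\infty\frac{1-e^{-rz^2}}{z^2}\,dz .\tag{8}$$
The right side has negative derivative. It equals $\sqrt{\pi r}=\Lambda^{-1/2}>1$ at $q=0$, and it is below $1$ at $q=1$. The convergence is uniform for $\Psi$, and holds in $C^1$ away from $0$ for $\varphi$. So for large $K$ and $R$, the maximum of $\Psi$ is attained at the largest fixed point $q_*$ of $\varphi$, and $q_*\ge1/C$.

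We now use the rank formula of Coja-Oghlan, Ergür, Gao, Hetterich and Rolvien [12, Theorem 1.1]. Consider a random matrix with three ones per row, whose column degrees have generating function $G$ and a finite third moment. The formula says that the number of rows minus the rank, divided by the number of columns, tends in probability to $\max_{[0,1]}\Psi$. One switching changes the rank by $O(1)$, so this also holds in the configuration model whenever the empirical degree law and its mean converge. By the switching property, it applies with junctions as rows and large blocks as columns.

Apply $R'$ rounds of leaf removal to this matrix, deleting each block that has at most one junction, along with that junction. As $R'\to\infty$, the numbers of surviving junctions and blocks, per initial block, tend to
$$\tfrac13G'(1)q_*^3\qquad\text{and}\qquad1-G(1-q_*^2)-q_*^2G'(1-q_*^2).$$
Their difference is $\Psi(q_*)=\max\Psi$. Deleting rows creates no new relation between rows, so the surviving matrix has almost full column rank.

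Let $\mathcal B$ be the set of checks in surviving blocks. Let $U\subset\mathbb F_2^{\mathcal B}$ be spanned by the vectors $A\tilde{\mathbf e}_i$ of their links and of the surviving junctions. The links of a block span all even vectors on it. Hence whp
$$\dim(\mathbb F_2^{\mathcal B}/U)\le o_{R'}(1)\,N.\tag{9}$$

**Restarting leaf removal.** Declare the light checks and those of $\mathcal B$ *solved* at time $0$. A check becomes solved at time $t+1$ if it has a variable whose other checks are all solved at time $t$. By induction, a check $a$ solved at time $t$ has a vector $\mathbf r_a$, supported within distance $2(t+R)$ of $a$, such that $A\mathbf r_a\in\mathbf e_a+\mathbb F_2^{\mathcal B}$.

On the tree, say that a junction *persists* if each of its two descendant blocks carries another junction with the same property, and so on forever. This has probability $q_*^2$. Call an edge $a\to i$ a *seed* in either of two cases:

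- $u_{a\to i}\le R$;
- $u_{a\to i}>R$, and the process (5) grown from $a$ away from $i$ begins with a large block carrying two persisting junctions.

In both cases $a$ is light or belongs to $\mathcal B$, whatever $R'$ is. Given $u_{a\to i}>R$, the second case has probability at least $K\epsilon/C$. For large $K$ it follows that
$$\lambda_0:=\gamma\,\mathbb P(\text{not a seed})\le\ell(R)(1-K\epsilon/C)<\lambda_d-\epsilon .$$

Being a seed depends only on the subtree below the edge, so density evolution applies. The fraction of checks unsolved at time $t$ is at most $\lambda_t/\gamma+o(1)$, where $\lambda_{t+1}=\gamma(1-e^{-\lambda_t})^{k-1}$. As $\lambda_0$ lies below both positive roots of (1), $\lambda_t$ tends to zero doubly exponentially.

Let $\mathcal Z$ be the set of checks unsolved at time $t$. We take $t$ large and then $R'$ large. By (9), the space $\mathbb F_2^{\mathcal B\cup\mathcal Z}/U$ has dimension at most $\lambda_tN-1$.

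**Proof of Theorem 1.** For each variable put $\mathbf g_i=\mathbf e_i+\sum_{a\in i,\,a\notin\mathcal Z}\mathbf r_a$. Then $A\mathbf g_i$ is supported on $\mathcal B\cup\mathcal Z$. Write $\mathbf g_I=\sum_{i\in I}\mathbf g_i$. A solution $\mathbf x$ with support $S$ equals $\mathbf g_S$, because each $\mathbf r_a$ occurs an even number of times.

Partition $S$ into minimal nonempty sets $I$ with $A\mathbf g_I\in U$. By the dimension bound, $|I|\le\lambda_tN$. For each $I$, choose a combination $\mathbf s_I$ of the vectors $\tilde{\mathbf e}_i$ of links and junctions such that $A\mathbf s_I=A\mathbf g_I$. Then $\mathbf x$ is the sum of the solutions $\mathbf g_I+\mathbf s_I$ and of the solution $\sum_I\mathbf s_I$. The latter has the same form as the others, with $I$ empty. It remains to bound the weights.

The balls of radius $2(t+R+1)$ whp have mean square size at most $C^{t+R}$. By Cauchy–Schwarz, $\mathbf g_I$ and $A\mathbf g_I$ have weight at most $(\lambda_tC^{t+R})^{1/2}N=o_t(1)N$. Blocks are finite on the tree, so the blocks that contain a cycle or meet $A\mathbf g_I$ contribute $o_t(1)N$ to $|\mathbf s_I|$.

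In any other block, a link occurs in $\mathbf s_I$ only if there is a junction on each of its two sides. To see this, add up the checks on a side without a junction. On the tree the two sides are independent, and each has a junction with probability at most
$$\mathbb E\min(1,CZ/m)\le Cm^{-1/2}.$$
These links and the junctions therefore have density at most $C/m$. By (5), their costs are distributed as $h$ given $h\le R$. Using (7),
$$|\mathbf g_I+\mathbf s_I|\le\big(CK^2R^{-3/4}R^{5/8}+o_t(1)\big)N\le\xi N$$
for large $R$ and $t$. This proves (a).

For (b) we may assume $\xi<e^{-k}$. Whp more than $\xi N$ variables belong to no check. By (a), consecutive weights of the solutions vanishing on these variables differ by at most $\xi N$. Flipping isolated variables fills in all the intermediate integers. ∎

## V. Diameter at large $k$

We now adopt the scaling (2). From here on, $o(1)$ refers to $N\to\infty$ followed by $k\to\infty$, and constants do not depend on $k$ unless indicated.

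A *stopping set* is a set of variables of which no check contains exactly one. The support of a solution is a stopping set, and each of its connected components is itself a solution. Put
$$f(s)=1-\kappa+\ln\frac{\sinh(s/2)}{s/2}.$$
This function is increasing and vanishes at $s_2$.

**Lemma 2.** *Draw variables with replacement. Uniformly for $w=sn\ge1$ with $s$ bounded, the mean number of connected stopping sets of size $w$ is at most*
$$C\,\frac nw\,\exp\big\{w\,[f(s)+O(1/\gamma)]\big\}.\tag{10}$$

*Proof.* Fix a set of $w$ variables, and let $\mu_j=M\binom kj(\frac w{N-w})^j$. Summing over the checks that meet the set, the probability that it is a connected stopping set is at most
$$(1-w/N)^{kM}\,e^{\sum_{j\ge2}\mu_j}\,P.$$
Here $P$ is the probability that a random hypergraph on the set is connected, when it has a Poisson($\mu_j$) number of uniform $j$-tuples for each $j\ge2$. We have $\sum_{j\ge2}\mu_j=ws/2+O(w/\gamma)$.

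Explore this hypergraph from one vertex. The exploration is dominated by a process in which every vertex independently receives a Poisson($j\mu_j/w$) number of $j$-edges, each pointing to $j-1$ uniform vertices. For connectedness, all the other $w-1$ vertices must be pointed to.

The $2$-edges hit each vertex independently with probability $1/z$, where $z^{-1}=1-e^{-2\mu_2/w}$, so that $z\le C/s$. If $Y$ is the number of hits by larger edges, then
$$P\le z^{1-w}\,\mathbb Ez^Y,\qquad\ln\mathbb Ez^Y\le\sum_{j\ge3}j\mu_jz^{j-1}=O(w/\gamma).$$
Multiplying by $\binom Nw\le(ek\gamma/s)^w$ gives (10). ∎

The factor $(1-e^{-s})^w$ is the classical connectivity rate of a random graph [17]. Without it, the first moment gives a gap only for $\kappa>2-\ln2\approx1.307$.

By Lemma 2, whp no connected stopping set has size between $C\ln N$ and $(s_2-\eta)n$. A solution of weight at most $(s_2-\eta)n$ is then a sum of solutions of weight $O(\ln N)$. Hence $d_2\ge(s_2-\eta)n$. Moreover, the cluster of $\mathbf 0$ is supported on the union of the connected stopping sets of size at most $C\ln N$.

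Consider now a fixed tree-shaped pattern of $w$ labelled variables, whose adjacent checks contain $j_1,j_2,\dots$ of them. Up to a symmetry factor for the checks with $j_i=1$, its number of copies is whp asymptotic to
$$(Ne^{-\gamma})^w\prod_iM(k/N)^{j_i}\sim e^{-\kappa w}\,n\prod_i\gamma^{2-j_i}.\tag{11}$$
Patterns of bounded size with a cycle have $o(N)$ copies. So, up to $O(n/\gamma)$ exceptions, the connected stopping sets of a given size $w$ are trees with all $j_i=2$. Each of these is a solution. By Cayley's formula their sizes add up to $(b_w+o(1))n$, where
$$b_w=\frac{w^{w-1}}{w!}e^{-\kappa w},\qquad\sum_{w\ge1}b_w=s_1 .$$
Since (10) controls the tail of this sum, $d_1\le(s_1+\eta)n$.

Conversely, if two such trees intersect, their union has a check with $j_i\ge3$. By (11), there are only $O(n/\gamma)$ intersecting pairs of trees of bounded size. We thus find disjoint solutions of bounded size, with total size at least $(s_1-\eta)n$, among them all the isolated variables. Their sums lie in the cluster of $\mathbf 0$ and take every weight up to $(s_1-\eta)n$.

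## VI. Distances between clusters at large $k$

It remains to construct solutions of every weight above $(s_2+\eta)n$.

**Profiles.** Fix $R$. Let $B(z)=\sum_wb_wz^w$, which satisfies $B=ze^{B-\kappa}$. Induction on $w$ in (4) gives $k\gamma\,\mathbb P(h=w)\to b_w$. Thus almost all checks are heavy, and $\ell(R)\sim\gamma$. By (5), blocks converge to subcritical trees in which each check has a Poisson($b_w$) number of links of each cost $w\le R$.

Give every check an independent uniform label in $\{1,\dots,R\}$. Keep only the blocks that are trees with at most $R$ checks. We use the following objects, each of which has finitely many types.

- The type $\mathsf a$ of a kept check is its block rooted at that check, with labels and costs. Its limiting frequency is $p_{\mathsf a}$.
- A *hub* is a variable of order $j\ge3$ whose heavy checks are kept and have distinct labels. Its type $\tau$ consists of its cost $w_\tau$ and the set of types of these checks. There are $(\nu_\tau+o(1))\gamma^jn$ such hubs, where $\nu_\tau=b_{w_\tau}\prod_{\mathsf a\in\tau}p_{\mathsf a}$.
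- A *port* is a position in a heavy check occupied by a hub. Its *colour* is $c=(\tau,\mathsf a)$. A check of type $\mathsf a$ has on average about $\nu_\tau\gamma^{j-2}/p_{\mathsf a}$ ports of this colour.
- A *wire* is a pair of ports in the same block. Its type $\sigma$ consists of the two colours and the total cost $w_\sigma$ of the links between the ports. If the hubs have orders $j$ and $j'$, the number of such wires has the form $(\nu_\sigma+o(1))\gamma^{j+j'-2}n$.

Take a set of hubs whose ports are paired by wires lying in distinct blocks. The sum of $\tilde{\mathbf e}_i$ over these hubs and over the links along these wires is a solution.

A *profile* $\pi=(x_\tau,y_\sigma)$ lists nonnegative numbers of hubs and wires, in units of $n$, such that the number of wire ends of each colour $(\tau,\mathsf a)$ is $x_\tau$. Its weight and its complexity are
$$W(\pi)=\sum_\tau w_\tau x_\tau+\sum_\sigma w_\sigma y_\sigma,\qquad
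\Sigma(\pi)=\sum_\sigma y_\sigma\ln\frac{e\nu_\sigma}{y_\sigma}-\sum_\tau(j_\tau-1)\,x_\tau\ln\frac{e\nu_\tau}{x_\tau}.\tag{12}$$
Since $\sum y_\sigma=\frac12\sum j_\tau x_\tau$, we have
$$\Sigma(t\pi)=t\,\Sigma(\pi)+t\ln t\sum_\tau(j_\tau/2-1)x_\tau .\tag{13}$$

**Proposition.** *Fix $R$ and a set of types. Suppose that some profile on these types has weight $s$ and positive complexity. Then, with probability $1-o(1)$, there is a family of solutions of weight $(s+o(1))n$, built as above from hubs of these types, whose supports together cover at least $\gamma^3n/C$ variables.*

The proof combines a weighted second moment, as in [14], with a coloured configuration model, as in [13]. For regular codes, a second moment of the weight distribution was computed in [15].

*Step 1: choice of the profile.* Let $\pi$ maximize $\Sigma$ among the profiles of weight $s$ on the given types. Discard the hub types with $x_\tau=0$.

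Suppose that $\pi=I+J$ for two profiles $I$ and $J$. Let $\omega_\tau$ and $\omega_\sigma$ be the fractions belonging to $I$, and let $\mathsf H$ be the binary entropy. Concavity, applied colour by colour, gives
$$\sum_\sigma y_\sigma\mathsf H(\omega_\sigma)\le\sum_\tau\tfrac12j_\tau x_\tau\mathsf H(\omega_\tau).$$
As $j/2\le j-1$, this yields $\Sigma(I)+\Sigma(J)\le\Sigma(\pi)$. By (13) and maximality, $\Sigma(J)\le\Sigma(\pi)W(J)/s$. Therefore
$$\Sigma(I)+2\Sigma(J)-2\Sigma(\pi)\le-\Sigma(\pi)\,W(I)/s.\tag{14}$$

*Step 2: removal of irregular blocks.* Delete a block, together with its hubs, if at one of its checks the number of ports of some colour differs from its mean by a fraction greater than $2\gamma^{-1/4}$. Repeat as long as possible.

By the binomial tail bound, whp at most $m_0=\lceil e^{-\gamma^{1/3}}M\rceil$ blocks deviate initially by a fraction $\gamma^{-1/4}$. Any other deleted block has lost at least $\gamma^{3/4}/C$ ports to earlier deletions. If $m_0$ such blocks were deleted, some set of at most $2Rm_0$ checks would receive two edges from each of $\gamma^{3/4}m_0/C$ hubs.

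Whp this does not happen. Hubs have degree at most $2R$, and there are at most $C\gamma^{2R}n$ variables of such degree. Given the degrees, the probability that $2m$ of them each send two edges into some set of $m$ checks is at most
$$\big[(eM/m)(C\gamma^{2R}m/M)^2\big]^m,$$
which tends to zero for $m=2Rm_0$. The counts of checks, hubs and wires given above thus remain valid after the deletions.

Condition on everything except the matching between the remaining hubs and ports. Any rematching within colours preserves the types, by the switching property, and it preserves the deletions. It creates no repeated variable in a check, because the labels are distinct. So the matchings of the different colours are independent and uniform.

*Step 3: weights.* Let $N_\tau$ be the number of remaining hubs of type $\tau$. Choose even integers $n_\tau=x_\tau n+O(1)$, and put $\rho_\tau=n_\tau/N_\tau\asymp\gamma^{-j_\tau}$. A port $e$ inherits the value $\rho_e$ of its hub type. We construct positive weights on wires such that
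$$\sum_{e'}\mu(e,e')=\rho_e\ \text{ exactly},\qquad\mu(e,e')=\frac{y_\sigma+o(1)}{\nu_\sigma\gamma^{j+j'-2}}\le C\gamma^2\rho_e\rho_{e'}.\tag{15}$$

By Step 2, the weights $y_\sigma/(\nu_\sigma\gamma^{j+j'-2})$ have row sums $(1+o(1))\rho_e$. Multiply them by $1-\eta_k$, with $\eta_k\to0$ slowly. This leaves deficits $\Delta_e\sim\eta_k\rho_e$, each a vanishing fraction of the total deficit of its block. Now add $r_er_{e'}$ to each wire, where $r_e$ is the smaller root of $r(Y-r)=\Delta_e$ and $Y$ is fixed by $\sum_er_e=Y$. Such a $Y$ exists by continuity, and $Y^2\sim\sum_e\Delta_e\asymp\eta_k\gamma^{-2}$. This gives (15).

Under a measure $\mathsf P$, let each block independently select at most one wire, with probabilities $\mu$. Let $\zeta_e$ indicate that port $e$ is selected. Let $\mathsf Q$ be $\mathsf P$ conditioned on selecting exactly $n_\tau$ ports of each colour $(\tau,\mathsf a)$, which is the mean number.

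The local limit theorem applies to these counts. Indeed the summands are independent and bounded, and each possible increment has probability bounded below in linearly many blocks. The increments generate a lattice $\mathcal L$ containing all even vectors. For two independent selections, the two count vectors and the numbers of shared ports generate $\mathcal L\times\mathcal L\times\mathbb Z^{\text{colours}}$, since two wires of a single colour can share exactly one port.

Define $X=\sum_S\mathsf Q(\text{ports of }S)$, where $S$ runs over the sets with $n_\tau$ hubs of each type. Each nonzero term gives a solution. For two such sets sharing $q_\tau$ hubs of type $\tau$, the pair of port sets is uniform among the pairs with these overlaps. Hence
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\sum_q\mathsf Q_2(q)\prod_\tau H_\tau(q_\tau)^{1-j_\tau}.\tag{16}$$
Here $H_\tau$ is the hypergeometric law of the overlap of two $n_\tau$-subsets of $N_\tau$ points, with mean $\bar q_\tau=\rho_\tau n_\tau$. The factor $\mathsf Q_2(q)$ is the probability that two independent samples of $\mathsf Q$ share $q_\tau$ ports of each colour $(\tau,\mathsf a)$.

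Let $X'$ retain the terms of $X$ that satisfy two conditions:

- the wire counts are $(y_\sigma+o(1))n$;
- at most $n/\sqrt\gamma$ pairs of the vectors $\tilde{\mathbf e}_i$ used have intersecting supports.

Since $|\tilde{\mathbf e}_i|=w_i$ away from short cycles, the corresponding solutions have weight $(s+o(1))n$.

We claim that $\mathbb EX'\sim\mathbb EX$. The ratio is the probability of the two conditions for a uniform $S$ and an independent sample of $\mathsf Q$. The first condition holds by exponential concentration under $\mathsf P$. For the second, two intersecting supports have a union in which some check contains three variables. By (11), there are $O(\gamma^{j+j'-1}n)$ such pairs of orders $j,j'$. Away from short cycles, each is used with probability $O(\gamma^{-j-j'})$. Markov's inequality proves the claim.

*Step 4: small overlaps.* Suppose that $q_\tau\le\delta_0n_\tau$ for all $\tau$, where $\delta_0$ is a small constant. Take numbers $z_\tau\ge0$ such that $\beta_\tau=\rho_\tau(z_\tau-1)$ is bounded. For two independent samples of $\mathsf P$ in one block,
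$$\mathsf E\prod_ez_e^{\zeta_e\zeta'_e}e^{-\beta_e(\zeta_e+\zeta_e')}=\sum_{|T|\le2}\ \prod_{e\in T}(z_e-1)\,\Big(\mathsf E\Big[e^{-\beta\cdot\zeta}\prod_{e\in T}\zeta_e\Big]\Big)^2 .$$
Up to errors $O(\sum\rho_e\beta_e^2)$, the empty set contributes $1-2\sum\rho_e\beta_e$ and the singletons contribute $\sum\rho_e\beta_e$. By (15), the pairs contribute $O(\gamma^2\sum\rho_e\beta_e^2)$.

Write $t_\tau=q_\tau/\bar q_\tau$ and $\psi(t)=t\ln t-t+1$. By Stirling's formula, the exponential decay rate of $H_\tau(q_\tau)$ is at most $\bar q_\tau[\psi(t_\tau)+3\rho_\tau(t_\tau-1)^2]$. Exponential tilting then bounds the term $q$ of (16) by a prefactor times $\exp(-\sum_\tau\bar q_\tau\mathcal I_\tau)$, where, dropping the index $\tau$,
$$\mathcal I=j\,(t\ln z-z+1)-C\gamma^2\rho\,(z-1)^2-(j-1)\big[\psi(t)+3\rho(t-1)^2\big].\tag{17}$$
The prefactor is polynomial in $N$. When all $t_\tau\in[\frac12,2]$, the local limit theorem for the tilted law shows that it is $O_k(N^{-\#\text{hub types}/2})$.

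Put $t_*=c_0/(\gamma^2\rho)\asymp\gamma^{j-2}$, with $c_0$ a small constant. There are two cases.

- If $t\le t_*$, take $z=t$. Since $\psi(t)\ge(t-1)^2/(2\max(1,t))$, we get $\mathcal I\ge\psi(t)/2$.
- If $t>t_*$, take $z=\sqrt{t\,t_*}$. Since $\rho t\le\delta_0$ and $j\ge3$, for small $\delta_0$ we get
$$\mathcal I\ge\tfrac t2\big[j\ln t_*-(j-2)\ln t\big]-Ct\ge\tfrac t2\ln\frac1{\rho t}-C't\ge t .$$

So, as $N\to\infty$, only the window $q-\bar q=O(\sqrt N)$ contributes.

In this window $H_\tau$ is asymptotically Gaussian, with variance $N_\tau\rho_\tau^2(1-\rho_\tau)^2$. Under the conditioning, the centred overlap of colour $c$ equals $\sum_{e\in c}(\zeta_e-\rho_e)(\zeta'_e-\rho_e)$. This sum is uncorrelated with the counts under $\mathsf P\otimes\mathsf P$. Thus $\mathsf Q_2$ is asymptotically Gaussian, with covariances
$$\sum_{e\in c,\ e'\in c'}\mathrm{Cov}(\zeta_e,\zeta_{e'})^2 .$$
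The terms $e=e'$ reproduce the variance of $H_\tau$. By (15), the others have relative size $O(\gamma^{2-(j+j')/2})=O(1/\gamma)$. Without them the summand in (16) would be $\prod_\tau H_\tau(q_\tau)$, whose sum is $1$. With them, the Gaussian integral is $1+O(1/\gamma)$.

*Step 5: large overlaps.* Suppose that $q_\tau>\delta_0n_\tau$ for some $\tau$, and that both selections have the wire counts required in $X'$. Under $\mathsf P\otimes\mathsf P$, classify the blocks in which something is selected:

| Class | Mean number of blocks |
|---|---|
| the same wire, of type $\sigma$, is selected twice | $(y_\sigma^2/\nu_\sigma+o(1))\,\gamma^{2-j-j'}n$ |
| only the first sample selects a wire, of type $\sigma$ (likewise for the second) | $(y_\sigma+o(1))\,n$ |
| the two wires share exactly one port, of a given colour with order $j$ | $O(\gamma^{-j}n)$ |
| the two wires are disjoint | $O(\gamma^{-2}n)$ |

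By Chernoff's bound, classes with means $\bar m_i$ have sizes $m_i$ with probability at most $\exp(-\sum\bar m_i\psi(m_i/\bar m_i))$. There are polynomially many choices of sizes.

The factors $H_\tau^{1-j_\tau}$ supply $\gamma^{j-1}$ for each shared port. These powers cancel those of the first class exactly. They leave a factor at most $1/\gamma$ for each block of the last two classes, and all other factors are $e^{O(n)}$. We may therefore assume that the last two classes contain $O(n/\ln\gamma)$ blocks.

Up to $o(n)$, the shared hubs and wires then form a profile $I\le\pi$ with $W(I)\ge\delta_0/C$. The unshared ones form $J=\pi-I$ in each sample.

Put $L(y)=y\ln(e\nu_\sigma/y)$. Apart from the powers of $\gamma$, wire type $\sigma$ contributes
$$n\,[2L(y_\sigma)-L(y^I_\sigma)-2L(y^J_\sigma)+o(1)]$$
to the Chernoff rate. Stirling's formula gives the same expression, with $x_\tau$ and $\nu_\tau$, for $-\ln H_\tau(q_\tau)$. The term is thus at most
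$$\exp\big\{n\,[\Sigma(I)+2\Sigma(J)-2\Sigma(\pi)+o(1)]\big\},$$
which is exponentially small by (14).

*Step 6: conclusion.* We have shown that $\mathbb EX'^2\le(1+o(1))(\mathbb EX')^2$. Hence $X'\ge\frac12\mathbb EX'$ with probability $1-o(1)$.

Pairs sharing more than $2\sum_\tau\bar q_\tau=O(n/\gamma^3)$ hubs contribute an exponentially small fraction of $(\mathbb EX')^2$. So, with probability $1-o(1)$, two solutions drawn with the weights of $X'$ share $O(n/\gamma^3)$ hubs on average. Each has at least $n/C$ hubs. By Cauchy–Schwarz, at least $\gamma^3n/C$ hubs occur in some solution of the family. ∎

**A profile of positive complexity.** Fix $s>s_2$. Let $u=s/(e^s-1)$ and $z=ue^{\kappa-u}$, so that $B(z)=u$ and $zB'(z)=u/(1-u)$.

For a check of type $\mathsf a$, let $g_{\mathsf a}$ be the sum of $z^{\text{cost}}$ over all paths in its block that start from it, including the empty path. Put
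$$g=\sum_{\mathsf a}p_{\mathsf a}g_{\mathsf a},\qquad u_R=\sum_{w\le R}b_wz^w,\qquad E_R(\phi)=\sum_{j\ge3}\binom Rj\Big(\frac\phi R\Big)^j .$$
Let $\phi$ be the positive root of $\phi=g\,u_RE_R'(\phi)$, and let $\theta=\phi/g$. For a wire type $\sigma$ with colours $c,c'$, define
$$x_\tau=\nu_\tau z^{w_\tau}\prod_{\mathsf a\in\tau}\theta g_{\mathsf a},\qquad\chi_{(\tau,\mathsf a)}=\frac{x_\tau}{\nu_\tau\theta g_{\mathsf a}},\qquad y_\sigma=\nu_\sigma z^{w_\sigma}\chi_c\chi_{c'} .$$
For every check type, $\sum_{\tau\ni\mathsf a}\nu_\tau\chi_{(\tau,\mathsf a)}/p_{\mathsf a}=u_RE_R'(\phi)=\theta$. The number of wire ends of colour $c=(\tau,\mathsf a)$ is therefore $\nu_\tau\chi_cg_{\mathsf a}\theta=x_\tau$, so this is a profile. Substitution in (12) gives
$$\Sigma=u_RE_R(\phi)-\tfrac12\theta\phi-W\ln z,\qquad W=E_R(\phi)\,z\partial_zu_R+\tfrac12\theta^2z\partial_zg .$$

As $R\to\infty$, dominated convergence gives $u_R\to u$ and $g\to1/(1-u)$, together with their derivatives. Also $E_R(\phi)\to e^\phi-1-\phi-\phi^2/2$. The equation for $\phi$ becomes $\phi=u(e^\phi-1)$, so $\phi\to s$. It follows that
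$$W\to\frac u{1-u}(e^s-1-s)=s,\qquad\Sigma\to s(1-u)-\frac{s^2}2-s\ln z=s\,f(s)>0 .$$
This matches the upper bound of Lemma 2. By (13), a single value of $R$ provides profiles of positive complexity at every weight $s\ge s_2+\eta/2$.

**End of the proof of Theorem 2.** Apply the Proposition at weight $s_2+\eta/2$. By section V, the cluster of $\mathbf 0$ is supported on $O(n)$ variables. One of the solutions obtained therefore lies outside it, and $d_2\le(s_2+\eta)n$. This completes (a).

For (b), we add solutions supported on three disjoint sets of variables.

1. *Degree exactly $2R+1$.* Use the Proposition with $2R+1$ in place of $R$. Take only hubs of order $2R+1$ and cost $1$ whose blocks are single checks. By (13), the complexity is positive at some constant weight $K$. The resulting solutions cover at least $\gamma^3n/C$ variables, so their span contains a vector of at least half that weight. We obtain weights from $0$ to $\gamma^3n/(2C)$, in steps of at most $(K+1)n$.

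2. *Degree at most $2R$.* The solutions built with parameter $R$ use only such variables, and no isolated variable. Apply the Proposition on a finite grid of weights with mesh $e^{-\kappa}/2$, and fill in with the $(e^{-\kappa}+o(1))n$ isolated variables. This gives every integer between $(s_2+\eta)n$ and $(s_2+\eta+K+2)n$.

3. *Degree above $2R+1$.* There are $N'=(1-o(1))N$ such variables. The solutions supported on them are spanned by minimal dependent sets of columns, which have size at most $M+1$. They form a space of dimension at least $N'-M$, which contains a vector of at least that weight. We obtain weights from $0$ to $(1-o(1))N$, in steps of at most $M+1$.

The first two sets together give all integers between $(s_2+\eta)n$ and $\gamma^3n/(2C)$. This interval is longer than $M+1\sim\gamma^2n$, so adding the third set extends it to $(1-\eta)N$. The interval $[0,(s_1-\eta)n]$ was obtained in section V. ∎

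## VII. Conclusion and discussion

In random XORSAT, clustering and the opening of a gap in distances are distinct events. Just above $\alpha_d$ the clusters are linearly separated, yet the set of distances shows no sign of it. No argument based on forbidden distances between pairs of solutions can therefore reach the clustering threshold, for any $k$.

At large $k$, Theorem 2 determines the $x$-satisfiability threshold of [9] around its dip. For $x=s/(k\ln k)$ it lies at $k\alpha=\ln k+\ln\ln k+\kappa(s)+o(1)$, where
$$\kappa(s)=\begin{cases}s-\ln s,&s\le s_g,\\[4pt]1+\ln\dfrac{\sinh(s/2)}{s/2},&s\ge s_g.\end{cases}$$
The first branch comes from disjoint finite trees, and the second from connected sets of extensive size.

Some questions remain open. For fixed $k$ we have not located the density at which the gap opens, nor shown that it opens only once. The existence statements of section VI hold with a probability that tends to one in the double limit, and we expect them to hold whp for each large $k$. For odd $k$, Theorem 2 says nothing about distances within $o(N)$ of $N$.

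## References

[1] M. Mézard, T. Mora and R. Zecchina, Phys. Rev. Lett. **94**, 197205 (2005).

[2] D. Achlioptas and F. Ricci-Tersenghi, *On the solution-space geometry of random constraint satisfaction problems*, Proc. STOC (2006).

[3] D. Gamarnik, *The overlap gap property: a topological barrier to optimizing over random structures*, Proc. Natl. Acad. Sci. **118** (2021).

[4] S. Cocco, O. Dubois, J. Mandler and R. Monasson, Phys. Rev. Lett. **90**, 047205 (2003).

[5] M. Mézard, F. Ricci-Tersenghi and R. Zecchina, J. Stat. Phys. **111**, 505 (2003).

[6] D. Achlioptas and M. Molloy, *The solution space geometry of random linear equations*, Random Struct. Alg. **46**, 197 (2015); arXiv:1107.5550.

[7] M. Ibrahimi, Y. Kanoria, M. Kraning and A. Montanari, *The set of solutions of random XORSAT formulae*, Ann. Appl. Probab. **25**, 2743 (2015).

[8] P. Gao and M. Molloy, *Inside the clustering window for random linear equations*, Random Struct. Alg. **52**, 197 (2018).

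[9] T. Mora and M. Mézard, *Geometrical organization of solutions to random linear Boolean equations*, J. Stat. Mech. P10007 (2006).

[10] K. Yung, *Limits of sequential local algorithms on the random k-XORSAT problem*, arXiv:2404.17775.

[11] A. Montanari and G. Semerjian, *On the dynamics of the glass transition on Bethe lattices*, J. Stat. Phys. **124**, 103 (2006).

[12] A. Coja-Oghlan, A. Ergür, P. Gao, S. Hetterich and M. Rolvien, *The rank of sparse random matrices*, Random Struct. Alg. **62**, 68 (2023); arXiv:1906.05757.

[13] C. Bordenave and P. Caputo, *Large deviations of empirical neighborhood distribution in sparse random graphs*, Probab. Theory Relat. Fields **163**, 149 (2015).

[14] D. Achlioptas and Y. Peres, J. Amer. Math. Soc. **17**, 947 (2004).

[15] V. Rathi, *On the asymptotic weight and stopping set distribution of regular LDPC ensembles*, IEEE Trans. Inf. Theory **52**, 4212 (2006).

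[16] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. (Wiley, 1971).

[17] V. E. Stepanov, Theory Probab. Appl. **15**, 55 (1970).
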